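# Local notions of discrete convexity and the cost of global minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Riccardi call a function discrete convex when its second differences along integer steps of maximum norm one are nonnegative. We require this for all steps of norm at most $r$. For fixed $n\ge2$ and $1\le r\le N$, we prove that minimizing such a function over $\{0,\dots,N\}^n$ takes $\Theta\big((N/r)^{n-1}\log(r+1)\big)$ evaluations, hence $\Theta(N^{n-1})$ for the original definition. The lower bound holds for randomized algorithms, even if the function agrees with a convex function on every set of diameter at most $2r$ and satisfies the regularity condition of Cambini and Riccardi for one prescribed basis. The upper bound is attained by a deterministic scaling algorithm.

**Keywords** Discrete convexity, oracle complexity, lower bounds, scaling algorithms.
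**AMS Math. Subj. Class.** 90C10, 90C60, 52A41.

## 1 Introduction

In many discrete problems the objective function can only be evaluated point by point. The value of a convexity assumption can then be measured by the number of evaluations it saves.

Cambini and Riccardi [4] proposed a notion of discrete convexity which involves only neighbouring points, is preserved by sums, and holds for the restriction of every convex function. They showed that with two or more variables a local minimum need not be global, and they suggested a regularity condition, (R1), as a partial remedy. Their approach could be strengthened by checking longer steps, by choosing other directions, or by imposing more inequalities on each neighbourhood.

This paper determines how much can be gained in these ways when the number $n\ge2$ of variables is fixed. We first prove a lower bound for every definition whose conditions involve points at mutual distance at most $2r$ and are satisfied by all convex functions. Under any such definition, minimization over a cube of side $N\ge r$ needs $\Omega((N/r)^{n-1}\log(r+1))$ evaluations, even with (R1) added.

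We then show that second differences along steps of norm at most $r$ already achieve this bound. Further local inequalities valid for all convex functions can therefore save only a constant factor. A different set of as many directions can save at most a logarithmic one. The main tool for the upper bound is a substitute for the proximity theorems of discrete convex analysis: the values on a grid of mesh $s$ confine a global minimum to $O((N/s)^{n-1})$ cubes of side $O(s)$.

## 2 Discrete convexity of range $r$

Throughout, $n\ge2$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $n$. We take integers $1\le r\le N$ and write

$$X=\{0,\dots,N\}^n,\qquad \|x\|=\max_i|x_i|,\qquad B(x,\rho)=\{y\in\mathbb Z^n:\|y-x\|\le\rho\}.$$

Distances and diameters refer to this norm. An integer vector of norm one is called *unitary*. A *discrete rectangle* is a product of finite integer intervals.

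### 2.1 Earlier results

A logarithmic number of evaluations suffices for two well known classes. The first is that of the integrally convex functions of Favati and Tardella [6], as proved by Moriguchi, Murota, Tamura and Tardella [9] through proximity and scaling. This class excludes some convex functions, such as $(x_2-2x_1)^2$.

The second class contains the restrictions of all convex functions, but its definition is global.

**Definition 2.1** A function $F$ on a subset of $\mathbb Z^n$ is *discrete convic* if $F(z)\ge F(y)$ for all points $z,y,x^1,\dots,x^k$ of its domain such that

$$F(x^i)\le F(y)\ \ (i=1,\dots,k),\qquad z=y+\sum_i\beta_i(y-x^i),\quad \beta_i\ge0 .$$

We shall use the following theorem of Veselov, Gribanov, Zolotykh and Chirkov [12].

**Proposition 2.1** *For fixed $n$, a discrete convic function can be minimized deterministically over the integer points of a ball of radius $\rho\ge2$ with $O(\log\rho)$ comparisons of its values at integer points.*

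Convexity along prescribed directions is studied in the continuous setting by Matoušek and Plecháč [7]. On grids it serves as a local substitute for convexity in numerical schemes; see Mirebeau [8] and the references there. The closest work on minimization is that of Demaine and Langerman [5], who count evaluations for bivariate functions with unimodal rows or columns.

For the classes defined below, the best earlier bound known to us is $O(N^{n-1}\log N)$. It is obtained by bisection on every line parallel to one axis.

### 2.2 The main result

**Definition 2.2** Let $Q$ be a discrete rectangle. A function $f:Q\to\mathbb R$ is *discrete convex of range $r$* if

$$f(x+2v)\ge 2f(x+v)-f(x) \tag{2.1}$$

whenever $v\in\mathbb Z^n$, $\|v\|\le r$ and $x,x+2v\in Q$. It is *locally convex of range $r$* if on every subset of $Q$ of diameter at most $2r$ it agrees with some convex function on $\mathbb R^n$.

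Discrete convexity of range $1$ is the notion of [4], and we call it simply discrete convexity.

**Remark 2.1** Consider any condition which involves only the values on a set of diameter at most $2r$ and which holds for all convex functions. A locally convex function of range $r$ satisfies it. Hence a lower bound for locally convex functions applies to every class defined by such conditions, and in particular to discrete convexity of range $r$.

Given a set $W$ of $n$ linearly independent unitary vectors, the regularity condition of [4] is

(R1) $\quad f(x+w+w')-f(x+w')\ge f(x+w)-f(x)$ for all distinct $w,w'\in W$, whenever the four points lie in the domain.

An algorithm may evaluate $f$ exactly at adaptively chosen points of $X$, and only these evaluations are counted. A randomized algorithm must return a global minimum with probability at least $2/3$ for every function in the class.

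**Theorem 2.1** *Let $n\ge2$ be fixed and let $1\le r\le N$.*

*(i) For every $W$, any randomized algorithm which minimizes over $X$ the locally convex functions of range $r$ satisfying (R1) needs $\Omega((N/r)^{n-1}\log(r+1))$ evaluations in the worst case.*

*(ii) A deterministic algorithm minimizes over $X$ every discrete convex function of range $r$ with $O((N/r)^{n-1}\log(r+1))$ evaluations.*

In particular, polylogarithmically many evaluations suffice only when $r$ is within a polylogarithmic factor of $N$. Part (i) is proved in Section 3 and part (ii) in Section 4.

## 3 Lower bounds

Our starting point is the narrow valley of Example 3.1 in [4].

**Example 3.1** Take $f(x_1,x_2)=\max\{1,|x_2-2x_1|\}$ and lower its value to $0$ at one point of the line $x_2=2x_1$. A line with unitary direction meets this valley at most once, so the function remains discrete convex. Finding the lowered point takes $\Omega(N)$ evaluations.

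To reach the exact order we widen the valley into separate segments and hide a search problem in each. The ingredients have precedents. Nested intervals are classical in lower bounds for convex minimization [10], independent instances are placed on separate fibres in [2], and nonconvexity is hidden along an almost flat direction in [3].

### 3.1 Hiding a minimum in $\mathbb Z$

Fix an integer $k\ge0$ and put

$$T=2\cdot4^k,\qquad I_0=[0,T],\qquad \psi(t)=8^k\big(1+\operatorname{dist}(t,I_0)\big).$$

Given $\theta\in\{0,1\}^k$, let $I_j$ be the second quarter of $I_{j-1}$ if $\theta_j=0$, and its third quarter if $\theta_j=1$. Then $I_j$ has integer endpoints and length $2\cdot4^{k-j}$. Let $t_\theta$ be the midpoint of $I_k$.

For $\varepsilon\in\{0,1\}$ define $\varphi_{\theta,\varepsilon}:\mathbb R\to\mathbb R$ as follows. It equals $\psi$ outside $I_0$. It takes the value $8^{k-j}$ at both endpoints of $I_j$, for $j=0,\dots,k$, and the value $\varepsilon$ at $t_\theta$. It is affine between consecutive points of this list.

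On either side of $t_\theta$, the absolute slope is $8^k$ outside $I_0$, either $\frac72\,2^{k-j}$ or $\frac74\,2^{k-j}$ on $I_{j-1}\setminus I_j$, and $1-\varepsilon$ on $I_k$. These numbers do not increase as we approach $t_\theta$, so $\varphi_{\theta,\varepsilon}$ is convex. At every integer other than $t_\theta$, its value is at least $1$ and does not depend on $\varepsilon$.

**Lemma 3.1** *Choose $\theta^1,\dots,\theta^K\in\{0,1\}^k$ and $i^*\in\{1,\dots,K\}$ independently and uniformly. Put $\varphi_i=\varphi_{\theta^i,\varepsilon_i}$, where $\varepsilon_{i^*}=0$ and $\varepsilon_i=1$ otherwise. A deterministic algorithm which asks for at most $q$ values $\varphi_i(t)$, with $t\in\mathbb Z$, sees the value $0$ with probability at most $2q/(K(k+1))$.*

*Proof* First run the algorithm with all $\varepsilon_i=1$. For each $i$ we disclose the $k+1$ items $\theta^i_1,\dots,\theta^i_k,\varepsilon_i$ in this order, by the following rule. When $\varphi_i(t)$ is requested, we disclose a further item as long as the number $j$ of disclosed items of $i$ is at most $k$ and $t$ is interior to the corresponding interval $I_j$. When this process stops, the disclosed items determine $\varphi_i(t)$.

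Conditionally on the past, the undisclosed bits are independent and uniform. The two possible choices of $I_{j+1}$ have disjoint interiors, so after each disclosure the process continues with probability at most $1/2$. Each request therefore causes at most two disclosures in expectation.

Let $J$ be the set of indices $i$ for which $\varphi_i(t_{\theta^i})$ is requested. All $k+1$ items of such an index are disclosed, whence $\mathbb E|J|\le2q/(k+1)$.

The run with $\varepsilon_{i^*}=0$ coincides with this one until $\varphi_{i^*}(t_{\theta^{i^*}})$ is requested. Thus it sees the value $0$ exactly when $i^*\in J$. Since $i^*$ is independent of $J$, this has probability $\mathbb E|J|/K$. □

### 3.2 Hiding a minimum in $\mathbb Z^n$, $n\ge2$

*Proof of Theorem 2.1(i)* Suppose that the algorithm makes at most $q$ evaluations. The linear functions $\pm\sum_i x_i$ belong to the class and have different unique minima, so $q\ge1$.

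Choose a linear form with coprime integer coefficients which is positive on $W$, and a unimodular matrix $U$ having it as last row. There are finitely many sets $W$, so an integer $\gamma=\gamma(n)$ bounds the operator norms of $U$ and $U^{-1}$. If $N<12\gamma$, the bound $q\ge1$ suffices. Otherwise let $k\ge0$ be the largest integer with

$$4^k\le\min\{r,\ N/(12\gamma)\}.$$

Since $4^{k+1}>r/(12\gamma)$ and $k+1\ge1$, we have $k+1=\Omega(\log(r+1))$. Put

$$T=2\cdot4^k,\qquad b=7\gamma r,\qquad \ell(x)=\sum_{i=1}^n b^{i-1}(Ux)_i,\qquad u=U^{-1}e_1,$$

and let $c=\lfloor N/2\rfloor(1,\dots,1)$. As $\ell(u)=1$, the valley

$$V=\{x\in\mathbb Z^n:0\le\ell(x-c)\le T\}$$

is the disjoint union of the *segments* $\{z+tu:t=0,\dots,T\}$, where $z\in\mathbb Z^n$ and $\ell(z-c)=0$.

*(The segments are far apart.)* Let $v\in\mathbb Z^n$ with $\|v\|\le2r$, and suppose that the last nonzero component of $Uv$ has index $i\ge2$. We have

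$$b^{i-1}-2\gamma r(1+b+\dots+b^{i-2})\ \ge\ b^{i-2}(b-4\gamma r)\ \ge\ 3\gamma r\ >\ T.$$

Hence $|\ell(v)|>T$, and $\ell(v)$ has the sign of $(Uv)_i$. It follows that two points of $V$ at distance at most $2r$ differ by a multiple of $u$, and so lie on the same segment. It also follows that $\ell(w)>0$ for all $w\in W$.

*(Many segments lie in $X$.)* Consider the distinct points

$$z=c+U^{-1}\sum_{i=1}^{n-1}m_i(be_i-e_{i+1}),\qquad m_i\in\mathbb Z,\quad 0\le m_i\le \frac{N}{6\gamma b}.$$

They satisfy $\ell(z-c)=0$ and $\|z-c\|\le N/6$. Since $\|Tu\|\le\gamma T\le N/6$, their segments lie in $X$. Call these segments $S_1,\dots,S_K$, and note that

$$K\ge\left(\frac{N}{42\gamma^2r}\right)^{n-1}.$$

*(The hard functions.)* With $\varphi_1,\dots,\varphi_K$ as in Lemma 3.1, define

$$f(x)=\begin{cases}\varphi_i(\ell(x-c))&\text{if }x\in S_i,\\ \psi(\ell(x-c))&\text{if }x\in X\setminus(S_1\cup\dots\cup S_K).\end{cases}$$

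A set $Y\subseteq X$ of diameter at most $2r$ meets at most one segment of $V$, and every $\varphi_i$ equals $\psi$ outside $[0,T]$. On $Y$ we therefore have $f(x)=\varphi(\ell(x-c))$ for a single convex function $\varphi$. Thus $f$ is locally convex of range $r$.

The four points in (R1) form such a set $Y$. As $\ell(w)$ and $\ell(w')$ are positive, (R1) follows from the monotonicity of the increments of $\varphi$.

The function $f$ vanishes at exactly one point and is at least $1$ elsewhere. Each evaluation of $f$ requires at most one value of some $\varphi_i$. Let the algorithm also evaluate its output, and apply Lemma 3.1 to each outcome of its random choices. We obtain

$$\frac23\le\frac{2(q+1)}{K(k+1)}.$$

Since $q\ge1$, this gives $q\ge K(k+1)/6$, as required. □

### 3.3 Other sets of directions

Discrete convexity of range $r$ uses $(2r+1)^n-1$ steps. By the next result and Theorem 2.1(ii), no other set of that many steps, of whatever length, lowers the cost by more than a factor $O(\log(r+1))$. The normal vector in the proof is found by the modular moment curve argument of Bárány, Harcos, Pach and Tardos [1].

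**Theorem 3.1** *Let $n\ge2$ be fixed and let $D$ be any set of $d\ge1$ nonzero vectors of $\mathbb Z^n$. Any randomized algorithm which minimizes over $X$ the functions satisfying (2.1) for all $v\in D$ needs $\Omega((N/d^{1/n})^{n-1})$ evaluations in the worst case.*

*Proof* Let $D'$ be obtained by dividing each vector of $D$ by the greatest common divisor of its components. Choose a prime $P$ with $(n-1)d<P\le2(n-1)d$. For $v\in D'$ the polynomial $\sum_i v_i\tau^{i-1}$ is nonzero modulo $P$, so it has at most $n-1$ roots modulo $P$. Some integer $\tau$ is therefore a root of none of these polynomials.

The lattice $\mathbb Z(1,\tau,\dots,\tau^{n-1})+P\mathbb Z^n$ has determinant $P^{n-1}$. By Minkowski's theorem it contains a vector $a\ne0$ with $\|a\|\le P^{(n-1)/n}<P$. Modulo $P$, this vector is a nonzero multiple of $(1,\tau,\dots,\tau^{n-1})$. Hence $\langle a,v\rangle\ne0$ for all $v\in D'$, and so for all $v\in D$.

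The form $\langle a,x\rangle$ takes at most $n\|a\|(N+1)$ values on $X$. Some level set $\langle a,x\rangle=t$ thus contains

$$K\ge\frac{(N+1)^{n-1}}{n\|a\|}=\Omega\big((N/d^{1/n})^{n-1}\big)$$

points of $X$. Let $f$ vanish at one of these points, chosen uniformly, and equal $\max\{1,|\langle a,x\rangle-t|\}$ elsewhere.

A line with direction in $D$ meets the level set at most once. On it, $f$ agrees with one of the convex functions $|\langle a,x\rangle-t|$ and $\max\{1,|\langle a,x\rangle-t|\}$, so (2.1) holds. An algorithm making $q$ evaluations returns the zero with probability at most $(q+1)/K$. As before $q\ge1$, and therefore $q\ge K/3$. □

## 4 An optimal algorithm

A classical scaling algorithm finds a minimum on a coarse grid and then searches near it. Example 3.1 rules this out, since the coarse grid need not reveal which part of the valley contains the minimum. We shall instead keep a list of coarse points, selected by a test of constant cost.

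### 4.1 Preliminary definitions

Let $f:X\to\mathbb R$ be discrete convex. The algorithm will only compare values, and we break ties by the injective linear function $\lambda(x)=\sum_i(N+1)^{i-1}x_i$. This amounts to replacing $f$ by $f+\eta\lambda$ for a sufficiently small $\eta>0$. The replacement preserves (2.1), and its minimum point is a minimum point of $f$.

We may therefore assume that $f$ is injective, and we denote its global minimum point by $p$. Inequality (2.1) then gives a maximum principle:

(M) if $x$ maximizes $f$ over $Y\subseteq X$, there is no unitary vector $v$ with both $x+v\in Y$ and $x-v\in Y$.

Let us set

$$R=n+1,\qquad L=n(n+1)^2,\qquad G_s=X\cap s\mathbb Z^n\quad(s=1,2,\dots).$$

A *frame* is a list $u_1,\dots,u_n$ obtained from $e_1,\dots,e_n$ by a permutation and changes of sign. To a frame we associate the unitary vectors

$$\alpha_i=u_i-u_{i+1}\ \ (i<n),\qquad\alpha_n=u_n,\qquad\omega_j=u_1+\dots+u_j\ \ (1\le j\le n).$$

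These are dual bases: $\langle\alpha_i,\omega_j\rangle$ equals $1$ if $i=j$ and $0$ otherwise. We also put $\omega_0=0$.

**Definition 4.1** A point $y\in G_s$ is a *descent point* at scale $s$ if, for some frame, all the points

$$y+Ls\sum_{i\in I}\alpha_i,\qquad I\subseteq\{1,\dots,n\}, \tag{4.1}$$

belong to $X$ and have value at most $f(y)$. The set of the remaining points of $G_s$ is denoted by $\Sigma_s$.

Membership in $\Sigma_s$ can be decided with $O(1)$ evaluations.

### 4.2 Locating the global minimum from a coarse grid

We prove that $\Sigma_s$ contains a point close to $p$, and that it is small. Both results use only the original definition of [4].

Let $y_s$ be the point of smallest value in $G_s\cap B(p,Rs)$. This set is nonempty, as is seen by rounding the components of $p$ down to multiples of $s$.

**Theorem 4.1** *Let $f:X\to\mathbb R$ be discrete convex and injective. Then $y_s\in\Sigma_s$ for every $s\ge1$.*

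*Proof* Suppose that $y=y_s$ is a descent point, and fix a frame as in Definition 4.1. The points (4.1) are the vertices of the discrete parallelepiped

$$\Pi=\{x\in\mathbb Z^n:0\le\langle x-y,\omega_i\rangle\le Ls,\ i=1,\dots,n\},$$

so $\Pi\subseteq X$. If $x\in\Pi$ is not a vertex, then $x\pm\alpha_i\in\Pi$ for some $i$. By (M), we have $f\le f(y)$ on $\Pi$.

Put $H=nRs$. For $1\le i,j\le n$ we have $|\langle p-y,\omega_i\rangle|\le H$ and $\langle\omega_j,\omega_i\rangle=\min\{i,j\}$. Consequently

$$0\le\langle p+H\omega_j-y,\ \omega_i\rangle\le(n+1)H=Ls,$$

that is, $p+H\omega_j\in\Pi$ for $j=1,\dots,n$. Moreover $f(p)\le f(y)$. Thus all the vertices of the discrete simplex

$$\Delta=\Big\{p+\sum_{j=0}^nc_j\omega_j:\ c_j\in\mathbb Z,\ c_j\ge0,\ \sum_{j=0}^nc_j=H\Big\}$$

lie in $X$ and have value at most $f(y)$. In particular $\Delta\subseteq X$.

If $x\in\Delta$ is not a vertex, two of its coefficients $c_i,c_j$ are positive, and then $x\pm(\omega_i-\omega_j)\in\Delta$. The vector $\omega_i-\omega_j$ is unitary, so (M) gives $f\le f(y)$ on $\Delta$.

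The set $\Delta$ consists of the integer points $p+\sum_i\xi_iu_i$ with $H\ge\xi_1\ge\dots\ge\xi_n\ge0$. Choose integers $\xi_i$ such that

$$(n-i)s\le\xi_i<(n-i+1)s,\qquad z=p+\sum_i\xi_iu_i\in s\mathbb Z^n.$$

Both $z$ and $z+su_1$ belong to $\Delta\cap G_s\cap B(p,Rs)$. One of them differs from $y$, and by injectivity its value is smaller than $f(y)$. This contradicts the definition of $y_s$. □

The bound on $|\Sigma_s|$ rests on the fact that a convex sequence has at most one strict local minimum. Applying this to $f$ alone is not enough, because $f$ may decrease in opposite senses on neighbouring parallel lines. We apply it to maxima of translates of $f$, which allows a whole set of points to be moved at once.

**Theorem 4.2** *Let $f:X\to\mathbb R$ be discrete convex and injective, and let $1\le s\le2N$. Then $|\Sigma_s|=O((N/s)^{n-1})$.*

*Proof* Put $h=Ls$ and $m=n^2$. Let $v_1,\dots,v_m$ list the vectors $e_i$ and $e_i\pm e_j$ with $i<j$. Define

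$$A_0=\{0\},\qquad A_j=A_{j-1}+\{0,hv_j\},\qquad g_j(x)=\max_{a\in A_j}f(x+a).$$

The domain of $g_j$ is the possibly empty discrete rectangle $\{x:x+A_j\subseteq X\}$. Inequality (2.1) is preserved by translations and by maxima, so each $g_j$ is discrete convex.

Call $x\in G_s$ *critical* if, for some $j\in\{1,\dots,m\}$, both values $g_{j-1}(x\pm hv_j)$ are defined and are strictly greater than $g_{j-1}(x)$.

For a given $j$, the values of $g_{j-1}$ along a progression $x+\mathbb Zhv_j$ form a convex sequence. The progression therefore contains at most one point which is critical for that $j$. Every such progression meeting $G_s$ contains a point of $G_s$ within distance $h$ of the boundary of the cube, and there are $O((N/s)^{n-1})$ such points. Hence there are $O((N/s)^{n-1})$ critical points.

A ball of radius $mh$ contains $O(1)$ points of $G_s$. Thus, for all but $O((N/s)^{n-1})$ points $y\in G_s$, the ball $B(y,mh)$ lies in $X$ and contains no critical point. It remains to prove that every such $y$ is a descent point.

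We construct signs $\delta_1,\dots,\delta_m\in\{-1,1\}$ and points $x^0,\dots,x^m\in G_s$ such that

$$x^j+A_j=y+\sum_{i=1}^j\{0,\delta_ihv_i\},\qquad g_j(x^j)\le f(y). \tag{4.2}$$

Start with $x^0=y$, and assume (4.2) for $j-1$. The point $x^{j-1}$ and the two sets $x^{j-1}\pm hv_j+A_{j-1}$ lie in $B(y,mh)$. Hence both values $g_{j-1}(x^{j-1}\pm hv_j)$ are defined, and $x^{j-1}$ is not critical. There is therefore a sign $\delta_j$ with

$$g_{j-1}(x^{j-1}+\delta_jhv_j)\le g_{j-1}(x^{j-1})\le f(y).$$

Put $x^j=x^{j-1}$ if $\delta_j=1$, and $x^j=x^{j-1}-hv_j$ otherwise. In both cases

$$x^j+A_j=(x^{j-1}+A_{j-1})\cup(x^{j-1}+\delta_jhv_j+A_{j-1}),$$

which proves (4.2) for $j$.

Let $E=\{\delta_1v_1,\dots,\delta_mv_m\}$. By (4.2), for every $E'\subseteq E$ the point $y+h\sum_{v\in E'}v$ lies in $X$ and has value at most $f(y)$. It now suffices to find a frame with $\alpha_1,\dots,\alpha_n\in E$.

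For each $i$, exactly one of $\pm e_i$ belongs to $E$; call it $\bar e_i$. For $i\ne j$, exactly one of $\bar e_i-\bar e_j$ and $\bar e_j-\bar e_i$ belongs to $E$. Drawing an arc from $i$ to $j$ in the first case defines a tournament. Every finite tournament has a Hamiltonian path. Listing the vectors $\bar e_i$ along such a path gives a frame with $u_i-u_{i+1}\in E$ for $i<n$, and $u_n\in E$. □

### 4.3 Minimization over small rectangles

On a rectangle of diameter at most $2r$, a discrete convex function of range $r$ satisfies every midpoint inequality. It need not have a convex extension there, but we shall see that it satisfies Jensen's inequality on each residue class modulo $2n$. Mirebeau [8] obtained a planar statement of this kind with modulus $2$. The midpoint argument below is a simple form of the one used by Powers and Reznick [11].

**Lemma 4.1** *A discrete convex function $f$ of range $r$ on a discrete rectangle $Q$ of diameter at most $2r$ can be minimized with $O(\log(r+1))$ comparisons.*

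*Proof* Let $x^0,\dots,x^k\in Q$ be affinely independent and congruent modulo $2n$. Let $y=\sum_i\mu_ix^i$ be an integer point of their simplex, other than a vertex. Then $y$ is the midpoint of two distinct integer points of the simplex. Indeed, if two weights $\mu_i,\mu_j$ are at least $1/(2n)$, take $y\pm(x^i-x^j)/(2n)$. Otherwise, since $k\le n$, some $\mu_i$ exceeds $1/2$, and we take $x^i$ and $2y-x^i$.

Subtract from $f$ an affine function agreeing with it at $x^0,\dots,x^k$, and consider the maximizers of the difference among the integer points of the simplex. By (2.1), an extreme point of their convex hull cannot be a midpoint as above. It is thus one of the $x^i$, and the maximum is $0$. This proves

$$f\Big(\sum_i\mu_ix^i\Big)\le\sum_i\mu_if(x^i) \tag{4.3}$$

whenever the convex combination is an integer point.

Affine independence can be dropped in (4.3). Among the representations of a given point as a convex combination of the $x^i$, the right-hand side is minimized by a basic solution, whose support is affinely independent.

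Now fix a residue class modulo $2n$ which meets $Q$, and identify it affinely with $\mathbb Z^n$. Its intersection with $Q$ becomes a discrete rectangle $Q'$, on which (4.3) holds for all convex combinations. Take $M>\max f$ and define

$$F(x)=\begin{cases}f(x)&\text{if }x\in Q',\\ M+\operatorname{dist}(x,\operatorname{co}Q')&\text{otherwise,}\end{cases}$$

where $\operatorname{co}$ denotes the convex hull. Two values of $F$ can be compared without knowing $M$.

Let us check that $F$ is discrete convic. In the situation of Definition 2.1, $y$ is a convex combination of $z$ and the $x^i$, with positive weight on $z$. If $y\in Q'$, all the $x^i$ lie in $Q'$. Then $F(z)\ge F(y)$ follows from (4.3) when $z\in Q'$, and from the choice of $M$ otherwise. If $y\notin Q'$, no $x^i$ is farther from $\operatorname{co}Q'$ than $y$. By convexity of the distance, $z$ is at least as far as $y$, so again $F(z)\ge F(y)$.

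Apply Proposition 2.1 to a ball of radius $O(r)$ containing $Q'$. Doing so for each of the at most $(2n)^n$ residue classes, and comparing the results, proves the lemma. □

### 4.4 The scaling procedure

The previous results combine into the following method.

**Algorithm Structure**

1) Let $s$ be the power of $2$ with $N<s\le2N$, and let $C:=\{0\}$.

2) While $s>1$ and $Rs>r$ do

   2a) $s:=s/2$;

   2b) replace $C$ by the set of points of $\Sigma_s$ at distance at most $3Rs$ from $C$.

3) If $s=1$, return the best point of $C$. Otherwise minimize $f$ over $X\cap B(y,Rs)$ for each $y\in C$ by Lemma 4.1, and return the best point found.

*Proof of Theorem 2.1(ii)* We claim that $y_s\in C$ initially and after each iteration. Initially $G_s=\{0\}$, so the claim holds. After $s$ is halved, the previous list contains $y_{2s}$, and

$$\|y_s-y_{2s}\|\le\|y_s-p\|+\|p-y_{2s}\|\le3Rs.$$

By Theorem 4.1 we have $y_s\in\Sigma_s$, so $y_s$ enters the new list.

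If the loop ends with $s=1$, then $p=y_1\in C$. Otherwise $Rs\le r$, so Lemma 4.1 applies to each rectangle in step 3, and the rectangle around $y_s$ contains $p$. In both cases the algorithm returns $p$.

Step 2b tests at most $(6R+1)^n$ points of $G_s$ for each point of the previous list, at a cost of $O(1)$ evaluations per test. By Theorem 4.2 it costs $O((N/s)^{n-1})$ evaluations.

The loop is executed at least once, so the final value of $s$ satisfies $2Rs>r$. Since $n\ge2$, the costs of the iterations are bounded by a geometric series with sum $O((N/r)^{n-1})$. The final list has $O((N/r)^{n-1})$ points, and step 3 spends $O(\log(r+1))$ evaluations on each. The total is $O((N/r)^{n-1}\log(r+1))$. □
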